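\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\nn}[1]{\|#1\|_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\def\vx{\bm{x}} \def\vz{\bm{z}} \def\vy{\bm{y}} \def\vv{\bm{v}}
\def\vw{\bm{w}} \def\vu{\bm{u}} \def\vg{\bm{g}} \def\vb{\bm{b}}
\def\vh{\bm{h}} \def\vth{\bm{\theta}} \def\vtau{\bm{\tau}}
\def\ve{\bm{\varepsilon}} \def\vphi{\bm{\phi}} \def\tvy{\tilde{\bm{y}}}

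\title{Auxiliary Variables Correct Noisy Labels\\ beyond the Kernel Regime and beyond Early Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{hu} proposed to counter label noise by giving every training example its own trainable offset. They showed that this method, AUX, reduces to kernel ridge regression in the neural tangent kernel (NTK) regime. They left open why it works outside that regime, where it even outperformed early stopping. We analyze gradient flow with AUX for any architecture with a linear output layer, without linearization. The loss always tends to zero, and the weights travel only $O(\sqrt{\log T})$ by time $T$. The original generalization bound extends to this setting, with the learned kernel in place of the NTK. We then show that when the offset is shared by the augmented views of an example, AUX takes a majority vote within each cluster that the augmentation connects. If the learned kernel represents these clusters, the clean test error is $\tilde O(1/n)$ even when an adversary corrupts $49\%$ of the labels in every cluster. Under random flips, the bound does not depend on the noise rate once $n$ passes a threshold. Neither guarantee is attainable by any method that treats the views as separate examples, early stopping included. For linear models and for a family of fully trained networks outside the kernel regime, we prove the adversarial guarantee with no condition on the trajectory.
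\end{abstract}

\section{Introduction}

A large neural network that is trained for long enough reproduces the mistakes in its training labels \citep{zhang}. The default remedy is early stopping. \citet{hu} proposed an alternative, called AUX: fit the $i$-th label by $f(\vth,\vx_i)+\lambda b_i$, train the auxiliary variables $b_i$ together with the weights $\vth$, and drop them afterwards. For networks that are effectively linear in $\vth$, they proved that AUX converges to kernel ridge regression, and they bounded its error on clean data.

Their experiments raise two questions that this theory cannot answer. First, AUX worked on a ResNet that is unlikely to be in the NTK regime, and they left the explanation as an open problem. Second, on that ResNet it was clearly \emph{better} than early stopping, reaching about $84\%$ against $79\%$ accuracy on CIFAR-10 with $60\%$ corrupted labels. Ridge regression has no substantial advantage of this kind, since early-stopped gradient flow matches its in-sample risk within a factor of $1.69$ \citep{ali}.

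This paper addresses both questions. Write $\tau_i=\tilde y_i-\lambda b_i$ for the current target of example $i$. Then the labels disappear from the loss and remain only as the initial value of $\vtau$. The loss is quadratic in the targets and the output weights jointly, which gives an exact identity for every architecture.

Now suppose that training uses data augmentation. The single number $b_i$ can absorb the label of example $i$, but it cannot absorb differences between its views. Continued training therefore makes the network constant on every cluster that the augmentation connects. Meanwhile the average target of each cluster is nearly conserved. The network thus ends up predicting the average label of the cluster, however the wrong labels were placed. Our results make this precise.

\begin{enumerate}
\item \emph{Dynamics.} For any architecture, data and labels, the loss is $O(1/T)$ and the path length is $O(\sqrt{\log T})$, with constants that depend only on $\lambda^2/n$ (Theorem~\ref{thm:dyn}).
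\item \emph{The original setting.} Without augmentation, a bound of the form proved by \citet{hu} holds with a time average of the learned kernels. The final network also competes with the best early iterate (Theorem~\ref{thm:plain}).
\item \emph{Label correction.} With augmentation, AUX has clean error $\tilde O(1/n)$ under any corruption that leaves a correct majority, with a fixed gap, in each cluster (Theorem~\ref{thm:adv}). Under random flips the noise rate drops out of the error bound (Theorem~\ref{thm:rand}).
\item \emph{Separation.} Consider any learner that sees only the pooled set of labeled views. On problems where the preceding guarantees hold, it has constant error under adversarial noise, and it loses a factor $(1-2p)^{-2}$ under random flips of rate $p$ (Theorem~\ref{thm:lower}).
\end{enumerate}

For a general architecture, our generalization bounds involve the capacity of a ball around the initialization and the norm of the clean labels in the kernels met during training. Some hypothesis of the latter kind is unavoidable, because an arbitrary architecture need not be able to learn the task. We control both quantities in advance for linear models (Corollary~\ref{cor:lin}). We also give an end-to-end guarantee for fully trained networks with neuron gains, in which the NTK norm enters the error only through a logarithm (Theorem~\ref{thm:gain}).

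\section{Related Work}

Giving each example a private coordinate goes back at least to \citet{freund}. In terms of the targets $\vtau$, AUX replaces each label by a moving average of past predictions. It is therefore closely related to temporal ensembling \citep{laine} and self-adaptive training \citep{huang}. The latter paper proves that the training residual vanishes for linear regression, and shows empirically that such targets support self-supervised learning from one view per step. \citet{liu} use sparsely parameterized auxiliary variables and prove recovery in a low-rank linear model. Augmentation under label noise has been studied by \citet{nishi} and \citet{zheng}, among others.

For gradient-trained networks with adversarial labels, \citet{li} show that early stopping is robust on tightly clustered inputs in the kernel regime. \citet{frei} allow any width, with an error bound that does not vanish at a fixed corruption rate. \citet{chen} bound the generalization gap of gradient flow through a kernel integrated along the trajectory. We use kernels along the trajectory to show instead that the signal is retained.

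The statistical part of our argument is closest to \citet{wei}. They show that consistency across augmentations corrects wrong pseudolabels when the classes are expanders. Our mixing assumption is a spectral version of this idea, as in \citet{haochen21} and \citet{haochen23}. Voting within clusters is classical \citep{rigollet}, and \citet{xue} analyze noisy labels on top of a contrastive representation. These works rely on an explicit consistency objective or on a separate unsupervised stage. AUX has neither, and our guarantees concern the trajectory of gradient flow rather than a global minimizer.

Technically, our identity is of the same kind as the balancedness laws of \citet{du}. We also use the optimistic rates of \citet{srebro}, a path-length argument in the style of \citet{oymak}, and the hyperbolic solution of two-factor models from \citet{woodworth}.

\section{Preliminaries}\label{sec:prelim}

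\paragraph{Notation.} $\norm{\cdot}$ is the Euclidean norm and $[n]=\{1,\dots,n\}$. Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We take $n\ge2$ and $\delta\in(0,1/2)$ throughout.

\subsection{Setting: Noisy Labels and Augmented Views}

An example is a pair $(s,\vx)$ drawn from a fixed distribution. Here $s\in[k]$ is an unobserved \emph{cluster} and $\vx$ is the input. Cluster $j$ has probability $\pi_j>0$ and clean label $y(j)\in\{\pm1\}$. The clusters may simply be the two classes. An \emph{augmentation} draws a view $\vz\sim\cA(\vx)$, independently of $s$ given $\vx$. Training without augmentation is the case $\vz=\vx$. The clean error of a function $f$ is
\[
\err(f)=\Pr[y(s)f(\vz)\le0].
\]

Let $(s_i,\vx_i)_{i=1}^n$ be i.i.d.\ examples, and let $\vy=(y(s_i))_{i=1}^n$. The learner receives the inputs and labels $\tvy\in[-1,1]^n$. We consider two kinds of noise with rate $p<\frac12$, and write $\gamma=1-2p$.
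\begin{itemize}
\item \emph{Random noise} flips each label independently with probability $p$.
\item \emph{Adversarial noise} flips at most a fraction $p$ of the training labels in each cluster. The flips may depend on the sample and on the initialization.
\end{itemize}

The results on augmentation use the following assumption.

\begin{asm}[Mixing]\label{asm:mix}
There is $\rho\in(0,1]$ such that every function $f$ computed by the architecture satisfies
\[
\rho\cdot\E\,\Var(f(\vz)\mid s)\le\E\,\Var(f(\vz)\mid\vx).
\]
\end{asm}

This is a property of the population. It does not require views of different training examples to overlap.

\begin{rem}
Gaussian input noise is already enough for many distributions. Suppose that the law of $\vx$ in each cluster has Poincar\'e constant at most $C_P$. Let $\vz$ be any fixed function of $\vx+\sigma\bm\zeta$, where $\bm\zeta$ is standard Gaussian. For bounded $f$, put $\bar f(\vx)=\E[f(\vz)\mid\vx]$. Then $\sigma\nabla\bar f=\E[\bm\zeta\,(f-\bar f)\mid\vx]$, so Bessel's inequality gives $\sigma^2\norm{\nabla\bar f}^2\le\Var(f\mid\vx)$. By the law of total variance, Assumption~\ref{asm:mix} holds with $\rho=\sigma^2/(\sigma^2+C_P)$ in every dimension. This fact is known; see \citet{klartag}.
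\end{rem}

\subsection{Networks and Recap of AUX}

We consider any network of the form
\[
f(\vth,\vz)=\langle\vv,\vh(\vw,\vz)\rangle,\qquad\vth=(\vv,\vw).
\]
The output layer starts at $\vv_0=\bm0$. The hidden weights start at any $\vw_0$ chosen independently of the data. We assume that $\vh$ is continuously differentiable in $\vw$, and that $\vh$ and its Jacobian are bounded on bounded sets of $\vw$, uniformly in $\vz$.\footnote{ReLU networks are also covered when each example has finitely many views. The Clarke subgradient flow of a locally Lipschitz semialgebraic loss satisfies \eqref{eq:flow} for almost every $t$, with subgradients in place of gradients \citep{davis}. The proofs use nothing else about the flow.}

The \emph{capacity} of a function class $\cF$ is its rescaled worst-case Rademacher complexity,
\[
\mathrm{cap}(\cF)=1+\max_{l\le n}\ \sup_{\vz_1,\dots,\vz_l}\ \frac1{\sqrt l}\,\E\sup_{f\in\cF}\Big|\sum_{i=1}^l\varsigma_if(\vz_i)\Big|,
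\]
where the $\varsigma_i$ are independent uniform signs. Taking $l=1$ shows that $|f|\le\mathrm{cap}(\cF)$ for $f\in\cF$. Let
\[
\cF_R=\{f(\vth,\cdot):\norm{\vth-\vth_0}\le R\},\qquad\sC(R)=\mathrm{cap}(\cF_R).
\]
A linear model with features of norm at most $1$ has $\sC(R)\le1+R$. For deep networks, any norm-based estimate such as that of \citet{bartlett} can be substituted. Such estimates may depend on the width.

AUX runs gradient flow, starting from $\vb=\bm0$, on
\[
L(\vth,\vb)=\frac1{2n}\sum_{i=1}^n\E_{\vz\sim\cA(\vx_i)}\big(f(\vth,\vz)+\lambda b_i-\tilde y_i\big)^2 .
\]
A stochastic gradient of $L$ needs only one view of one example.

For functions of $(i,\vz)$, let $\ip{a}{a'}=\frac1n\sum_i\E_{\vz\sim\cA(\vx_i)}[a(i,\vz)a'(i,\vz)]$, with norm $\nn{\cdot}$. Vectors in $\R^n$ are regarded as functions of $i$ alone, and $\bar a\in\R^n$ denotes the average of $a$ over views. Let $f_t=f(\vth_t,\cdot)$, and define
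\[
\mu=\lambda^2/n,\qquad\vtau_t=\tvy-\lambda\vb_t,\qquad r_t=f_t-\vtau_t .
\]
The loss at time $t$ is $L_t=\frac12\nn{r_t}^2$. Let $J_t$ map a vector $\vu$ to the function $\langle\nabla_{\vth}f(\vth_t,\cdot),\vu\rangle$. Then $K_t=J_tJ_t^*$ is the tangent kernel operator at time $t$, and the flow satisfies
\begin{equation}\label{eq:flow}
\dot\vth_t=-J_t^*r_t,\qquad\dot\vtau_t=\mu\bar r_t,\qquad\dot L_t=-\norm{\dot\vth_t}^2-\mu\nn{\bar r_t}^2 .
\end{equation}

\section{Training Dynamics for Any Architecture}\label{sec:dyn}

Fix a time $T>0$. Put $\omega_t=t+\frac1{2\mu}$ and
\[
R_T=\sqrt{\frac{\log(1+2\mu T)}{\mu}} .
\]
For $\vg\in\R^n$ and $\kappa\in(0,1]$, we measure how hard $\vg$ is for the network by
\[
\Gamma_\kappa(\vg)=\int_0^T\ip{\vg}{(\kappa^2I+\omega_tK_t)^{-1}\vg}\,dt
=\int_0^T\min_{\vu}\Big\{\frac{\nn{\vg-J_t\vu}^2}{\kappa^2}+\frac{\norm{\vu}^2}{\omega_t}\Big\}\,dt .
\]
To interpret this quantity, suppose that for every $t\in[t_0,T]$ some $\vu$ satisfies $\norm{\vu}\le B$ and $\nn{\vg-J_t\vu}^2\le\beta$. Then
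\begin{equation}\label{eq:align}
\Gamma_\kappa(\vg)\le\frac{t_0\nn{\vg}^2+\beta T}{\kappa^2}+B^2\log(1+2\mu T).
\end{equation}
Thus $\Gamma_\kappa$ charges for the time needed to learn good features, for their approximation error, and for the norm of $\vg$ in those features. The kernel may change arbitrarily during training, and it may be useless at initialization.

\begin{thm}\label{thm:dyn}
For every architecture, every augmentation and every $\tvy\in[-1,1]^n$, the following hold.
\begin{enumerate}[(i)]
\item $\nn{\vtau_T}^2+\mu\norm{\vv_T}^2+2\mu\int_0^T\nn{r_t}^2dt=\nn{\tvy}^2$. Consequently $\nn{r_T}^2\le\frac1{2\mu T}$.
\item $\int_0^T\norm{\dot\vth_t}\,dt\le R_T$.
\item $\ip{\vtau_T-\tvy}{\vg}^2\le\mu\,\Gamma_1(\vg)$ for every $\vg\in\R^n$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof sketch]
Part (i) is Euler's identity for the quadratic form $(\vv,\vtau)\mapsto L$. It shows that the loss is integrable in time. Integration by parts then gives $\int_0^T\omega_t\norm{\dot\vth_t}^2dt\le\frac1{2\mu}$, and (ii) and (iii) follow from Cauchy--Schwarz. The full proof is in Appendix~\ref{app:dyn}.
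\end{proof}

\section{Generalization Guarantees on the Clean Distribution}\label{sec:gen}

We begin with the setting of \citet{hu} and then add augmentation. All proofs for this section are in Appendix~\ref{app:gen}.

\subsection{Without Augmentation}

Let $\bm H_t$ be the Gram matrix of the gradients $\nabla_{\vth}f(\vth_t,\vx_i)$, and define
\[
\bar B^2=\int_0^\infty\mu e^{-\mu t}\,\vy^\top(\bm H_t+\lambda^2\bm I)^{-1}\vy\,dt .
\]

\begin{thm}[No augmentation]\label{thm:plain}
Consider any architecture, random noise and no augmentation. The flow converges, and its total length is at most $R=\frac{\sqrt n}{2\lambda}$. With probability at least $1-\delta$, the limit $f_\infty$ satisfies both
\begin{align}
\err(f_\infty)&\le\frac{2\lambda}{\gamma}\sqrt{\frac{\bar B^2}{n}}+\frac{C\,\sC(R)}{\gamma^2}\sqrt{\frac{\log(1/\delta)}n},\label{eq:plain1}\\
\err(f_\infty)&\le\frac2{\gamma^2}\inf_{t\ge0}\big(\nn{f_t-\gamma\vy}+6\mu t\big)^2+\frac{C\,\sC(R)}{\gamma^2}\sqrt{\frac{\log(1/\delta)}n}.\label{eq:plain2}
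\end{align}
\end{thm}

\begin{rem}
For a linear model with fixed $p$ and $\delta$, \eqref{eq:plain1} reads $O\big(\lambda\sqrt{\vy^\top\bm H_0^{-1}\vy/n}+1/\lambda+1/\sqrt n\big)$. This is the form of Theorem~5.2 of \citet{hu}. The bound \eqref{eq:plain2} involves no kernel. At times $t\ll1/\mu$ the auxiliary variables are still negligible, because $\nn{\lambda\vb_t}\le\mu t$. If the network is close to the clean signal $\gamma\vy$ at any such time, then training to convergence keeps that progress.
\end{rem}

\subsection{With Augmentation}

Let $n_j$ be the number of training examples in cluster $j$. Let $\vg_j\in\R^n$ equal $n/n_j$ on these examples and $0$ elsewhere, with $\vg_j=\bm0$ if $n_j=0$. Then $\ip{\tvy}{\vg_j}$ is the average training label of cluster $j$. Put $\Gamma_\kappa=\max_j\Gamma_\kappa(\vg_j)$ and
\[
\cE=\frac1{\rho\mu T}+\Big(\frac1\rho+k\Big)\frac{\sC(R_T)^2\log^3(nk/\delta)}{n}.
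\]
The parameters $\mu$ and $T$ are fixed before the data are drawn. The next theorem is our main result.

\begin{thm}[Adversarial noise]\label{thm:adv}
Consider any architecture that satisfies Assumption~\ref{asm:mix}. With probability at least $1-\delta$ over the examples, the following holds simultaneously for all $\tvy\in[-1,1]^n$ and $\gamma\in(0,1]$. If $\mu\Gamma_1\le\gamma^2/4$, then a fresh example and view satisfy
\begin{equation}\label{eq:vote}
\Pr\Big[\,\big|f_T(\vz)-\ip{\tvy}{\vg_s}\big|\ge\gamma\Big]\le\frac{C\,\cE}{\gamma^2}.
\end{equation}
If in addition $\tvy$ arises from adversarial noise with $1-2p=\gamma$, then $\err(f_T)\le C\cE/\gamma^2$.
\end{thm}

\begin{rem}
Suppose that \eqref{eq:align} holds for each $\vg_j$ with $\beta=0$, and with $t_0\nn{\vg_j}^2$ and $B$ bounded. Fix $\gamma$. We may then take $\mu$ of order $1/\log n$ and $T=n/\mu$, which gives $R_T=O(\log n)$. The error is $\tilde O(1/n)$ whenever $\sC$ grows polynomially. The adversary may mislabel \emph{every} example in a region that holds $49\%$ of a cluster. Training for any longer polynomial time changes only logarithmic factors.
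\end{rem}

\begin{rem}
The bound \eqref{eq:vote} also handles more than two classes. Train one network per class on the corresponding coordinate of the one-hot labels. Suppose that in each cluster the frequency of the true label exceeds that of every other label by $\mathsf{gap}$. Applying \eqref{eq:vote} to each network with $\gamma=\mathsf{gap}/2$ and summing over the classes bounds the top-1 error.
\end{rem}

Under random noise the signal shrinks by the factor $\gamma$. We show that the distance travelled by the weights shrinks by the same factor, and the two effects cancel.

\begin{thm}[Random noise]\label{thm:rand}
Consider any architecture that satisfies Assumption~\ref{asm:mix}, and random noise. Suppose that
\[
n\ge\frac C{\gamma^2}\Big(\sC(R_T)^2+\frac1{\min_j\pi_j}\Big)\log\frac k\delta .
\]
With probability at least $1-\delta$, if $\mu\Gamma_\gamma\le1/5$, then $\err(f_T)\le C\cE$.
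\end{thm}

\subsection{Guarantees with No Condition on the Trajectory}

We first take a linear model, which is how the NTK regime is modeled by \citet{hu}.

\begin{cor}[Linear models]\label{cor:lin}
Let $f(\vth,\vz)=\langle\vv,\vphi(\vz)\rangle$ with $\norm{\vphi}\le1$, and let Assumption~\ref{asm:mix} hold. Suppose that for each $j$ there is $\vu_j$ with $\norm{\vu_j}\le\pi_jB/2$ and $\langle\vu_j,\vphi(\vz)\rangle=\mathbb I[s=j]$ almost surely. Let $T=n/\mu$ and
\[
\cE_0=\Big(\frac1\rho+k\Big)\frac{B^2\log^5(nk/\delta)}n .
\]
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}[(i)]
\item Under adversarial noise, $\mu=\frac{\gamma^2}{4B^2\log(1+2n)}$ gives $\err(f_T)\le C\cE_0/\gamma^4$.
\item Under random noise with $n\ge C\gamma^{-2}B^2\log^3(nk/\delta)$, the choice $\mu=\frac1{5B^2\log(1+2n)}$ gives $\err(f_T)\le C\cE_0$.
\end{enumerate}
\end{cor}

In (ii), neither the tuning nor the error bound depends on $p$.

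We now leave the kernel regime. Let $\psi(\vw,\vz)$ be a \emph{block}, which may be one neuron or a deep network. Assume that $|\psi|\le1$ and that $\psi$ is $G$-Lipschitz in $\vw$. Let $\sC_\psi$ be the capacity of $\{\psi(\vw,\cdot)\}_{\vw}$. Consider
\begin{equation}\label{eq:gain}
f(\vth,\vz)=\sum_{l=1}^mv_l\,\alpha_l\,\psi(\vw_l,\vz).
\end{equation}
Initially $v_l=0$, the gains are $\alpha_l=m^{-1/2}$, and the $\vw_l$ are i.i.d.\ from a distribution $\nu$. All parameters are trained at the same rate. For $1\le B_1\le B_2$, call the sample \emph{$(B_1,B_2,\beta)$-representable} if for each $j$ there is a function $c_j$ with
\[
\norm{c_j}_{L^1(\nu)}\le B_1,\qquad\norm{c_j}_{L^2(\nu)}\le B_2,\qquad\Big\|\vg_j-\int c_j(\vw)\psi(\vw,\cdot)\,d\nu(\vw)\Big\|_n^2\le\beta .
\]
The tangent kernel at initialization is $\frac1m\sum_l\psi(\vw_l,\vz)\psi(\vw_l,\vz')$. Hence $B_2$ bounds the infinite-width NTK norm. In contrast, $B_1$ bounds the variation norm, which can be far smaller \citep{bach}.

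\begin{thm}[Networks with gains]\label{thm:gain}
Let the network \eqref{eq:gain} satisfy Assumption~\ref{asm:mix}. Fix $1\le B_1\le B_2$, $\beta\in[1/n,1]$ and $\gamma\in(0,1]$. Choose
\[
\ell=\log\frac{30kB_2}{\gamma\delta},\qquad\mu=\frac\gamma{16B_1\ell},\qquad T=\frac{\gamma^2}{32\beta\mu},\qquad m\ge\frac{6kn(1+GR_T)^2B_2^2}\delta .
\]
The following holds with probability at least $1-\delta$ over the examples and the initialization. If the sample is $(B_1,B_2,\beta)$-representable, then under every adversarial noise with $1-2p=\gamma$,
\[
\err(f_T)\le\frac C{\gamma^4}\left(\frac\beta\rho+\Big(\frac1\rho+k\Big)\frac{B_1^2\,\sC_\psi^2\,\ell^2\log^5(nk/\delta)}n\right).
\]
\end{thm}

\begin{rem}
The NTK norm determines the required width, but it enters the error only through $\ell$. For example, let the views lie in the unit ball of $\R^d$, let $\psi(\vw,\vz)=\max\{0,\langle\vw,\vz\rangle\}/\max\{1,\norm{\vw}\}$, and let $\nu$ be uniform on the sphere. Then $G=1$ and $\sC_\psi\le3$. Suppose that each $\vg_j$ is within $\sqrt\beta/2$ of a two-layer ReLU network with unit hidden weights and output weights of $\ell_1$ norm at most $B_1$. Spreading each neuron over a cap of radius $\eta=\sqrt\beta/(2B_1)$ shows that we may take $B_2=B_1(3/\eta)^d$. The sample size needed is then polynomial in $d$ and $B_1$, although the width is exponential in $d$.
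\end{rem}

\section{Comparison with Early Stopping}\label{sec:lower}

Call a learner \emph{pooled} if it uses the data only through the distribution of labeled views,
\[
\frac1n\sum_{i=1}^n\cA(\vx_i)\otimes\delta_{\tilde y_i}.
\]
This covers gradient descent, and SGD with replacement, on the augmented dataset. The architecture, the per-view loss and the weight penalty are arbitrary, so regularization by distance to initialization \citep{hu} is included. To cover early stopping with a clean validation set, we let a pooled learner output up to $n$ classifiers and charge it only for the best one. AUX is not pooled, because $b_i$ links the views of example $i$.

\begin{thm}[Lower bounds]\label{thm:lower}
Let $D\ge100\log(2n+1)$ be an integer. There is a family of problems, with at most two views per example, that satisfy the hypotheses of Corollary~\ref{cor:lin} with $k=2$, $\rho=\frac12$, $B=5\sqrt{D+1}$ and a common feature map. The worst-case expected clean error over this family is at least
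\begin{enumerate}[(i)]
\item $\frac1{64}-Ce^{-cn}$ for every pooled learner under adversarial noise with $p=\frac14$;
\item $\min\{\frac1{64},\frac D{160\gamma^2n}\}$ for every pooled learner under random noise;
\item $\min\{\frac1{64},\frac D{160n}\}$ for every learner, even with clean labels.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}. Table~\ref{tab} compares these bounds with Corollary~\ref{cor:lin}. Up to logarithms, AUX with corrupted labels matches what any learner can achieve on this family with clean labels.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
\hline
 & Any pooled learner & AUX\\\hline
Adversarial noise, $p=1/4$ & $\Omega(1)$ & $\tilde O(D/n)$\\
Random noise, $n\ge\tilde\Omega(D/\gamma^2)$ & $\Omega(D/(\gamma^2n))$ & $\tilde O(D/n)$\\\hline
\end{tabular}
\caption{Clean error on the problems of Theorem~\ref{thm:lower}, for large $n$.}\label{tab}
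\end{table}

This agrees with the pattern in the experiments of \citet{hu}. AUX was comparable to early stopping in their two settings that explicitly exclude augmentation. It was better for a standard ResNet, whose usual training recipe includes augmentation. That experiment also used momentum and weight decay, so our theorems do not cover it literally.

\section{Conclusion}

Auxiliary variables regularize every architecture with a linear output layer, and their generalization guarantee does not require the kernel to stay fixed. When they are shared across augmented views, they also correct labels that no pooled method can correct. Our analysis is limited to gradient flow on the squared loss with a zero-initialized output layer. Extending it to cross-entropy and large step sizes is open. So is bounding $\Gamma_\kappa$ in advance for standard deep networks that learn features.

\appendix

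\section{Missing Proof in Section~\ref{sec:dyn}}\label{app:dyn}

We prove a more general lemma, which discounts any part of the labels that is nearly orthogonal to the network. Write $\tvy=\vy^\circ+\ve$ in any way, and define
\[
\vtau'_t=\vtau_t-e^{-\mu t}\ve,\qquad r'_t=f_t-\vtau'_t=r_t+e^{-\mu t}\ve .
\]

\begin{lem}\label{lem:dyn}
Suppose that $|\ip{\ve}{\vy^\circ}|\le\xi$ and $|\ip{\ve}{f_t}|\le\xi$ for all $t\le T$. Let $Q=\nn{\vy^\circ}^2+26\xi$. Then:
\begin{enumerate}[(a)]
\item $|\ip{\ve}{r'_t}|\le2\xi$ for all $t\le T$.
\item $\nn{\vtau'_T}^2+\mu\norm{\vv_T}^2+2\mu\int_0^T\nn{r'_t}^2dt\le\nn{\vy^\circ}^2+2\xi$, with equality if $\ve=\bm0$ and $\xi=0$.
\item $\nn{r'_T}^2\le\frac Q{2\mu T}$ and $\int_0^T\norm{\dot\vth_t}dt\le R_T\sqrt{Q/2}$.
\item $\ip{\vtau_T-\tvy}{\vg}^2\le\frac{\kappa^2+Q}2\,\mu\,\Gamma_\kappa(\vg)$ for all $\vg\in\R^n$ and $\kappa\in(0,1]$.
\end{enumerate}
\end{lem}

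Theorem~\ref{thm:dyn} is the case $\ve=\bm0$ and $\xi=0$, in which $Q\le1$.

\begin{proof}
(a) By \eqref{eq:flow}, $\dot\vtau'_t=\mu(\bar f_t-\vtau'_t)$, and $\vtau'_0=\vy^\circ$. Hence
\[
\vtau'_t=e^{-\mu t}\vy^\circ+\int_0^t\mu e^{-\mu(t-u)}\bar f_u\,du .
\]
This is a convex combination, so $|\ip{\ve}{\vtau'_t}|\le\xi$, and (a) follows.

(b) Since $f$ is linear in $\vv$, we have $\langle\vv_t,\dot\vv_t\rangle=-\ip{f_t}{r_t}$. Therefore
\[
\frac d{dt}\big(\nn{\vtau'_t}^2+\mu\norm{\vv_t}^2\big)=2\mu\ip{\vtau'_t}{r'_t}-2\mu\ip{f_t}{r_t}=-2\mu\nn{r'_t}^2+2\mu e^{-\mu t}\ip{\ve}{f_t}.
\]
Integrate this and use $\vv_0=\bm0$.

(c) Define
\[
M_t=L_t-\tfrac12e^{-2\mu t}\nn{\ve}^2+4\xi e^{-\mu t}=\tfrac12\nn{r'_t}^2+e^{-\mu t}\big(4\xi-\ip{\ve}{r'_t}\big).
\]
By (a), $\nn{\bar r_t}^2=\nn{\bar r'_t-e^{-\mu t}\ve}^2\ge e^{-2\mu t}\nn{\ve}^2-4\xi e^{-\mu t}$. Together with \eqref{eq:flow}, this gives $\dot M_t\le-\norm{\dot\vth_t}^2$. Also by (a),
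\[
\tfrac12\nn{r'_t}^2\le M_t\le\tfrac12\nn{r'_t}^2+6\xi e^{-\mu t}.
\]
Since $r'_0=-\vy^\circ$, we get $M_0\le Q/2$. By (b), we get $\int_0^TM_t\,dt\le\frac Q{4\mu}$. As $M_t$ is nonincreasing, $\nn{r'_T}^2\le2M_T\le\frac Q{2\mu T}$. Integration by parts gives
\begin{equation}\label{eq:weighted}
\int_0^T\omega_t\norm{\dot\vth_t}^2dt\le-\int_0^T\omega_t\dot M_t\,dt\le\frac{M_0}{2\mu}+\int_0^TM_t\,dt\le\frac Q{2\mu}.
\end{equation}
The length bound follows from Cauchy--Schwarz and $\int_0^Tdt/\omega_t=\log(1+2\mu T)$.

(d) We have $\ip{\vtau_T-\tvy}{\vg}=\mu\int_0^T\ip{r_t}{\vg}\,dt$ and $\ip{r_t}{K_tr_t}=\norm{\dot\vth_t}^2$. Apply Cauchy--Schwarz for the operator $\kappa^2I+\omega_tK_t$, and then in time:
\[
\ip{\vtau_T-\tvy}{\vg}^2\le\mu^2\,\Gamma_\kappa(\vg)\int_0^T\big(\kappa^2\nn{r_t}^2+\omega_t\norm{\dot\vth_t}^2\big)dt .
\]
Part (b) for the decomposition with $\ve=\bm0$ gives $\int_0^T\nn{r_t}^2dt\le\frac1{2\mu}$. Combining this with \eqref{eq:weighted} proves (d).
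\end{proof}

\section{Missing Proofs in Section~\ref{sec:gen}}\label{app:gen}

\subsection{Statistical Lemmas}

We condition on $\vw_0$, so that $\cF_R$ is a fixed class. By Jensen's inequality, the averaged functions $\bar f(\vx)=\E[f(\vz)\mid\vx]$ with $f\in\cF_R$ also have capacity at most $\sC(R)$.

The first lemma is Theorem~1 of \citet{srebro} for the loss $u\mapsto u^2$, followed by the AM--GM inequality.

\begin{lem}[\citealp{srebro}]\label{lem:sst}
Let $\mathcal G$ be a class of functions bounded in absolute value by $M$. Let $\mathfrak R=\sup_{a_1,\dots,a_n}\E\sup_{g\in\mathcal G}|\frac1n\sum_i\varsigma_ig(a_i)|$. For i.i.d.\ $a_1,\dots,a_n$, with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies
\[
\E g^2\le\frac2n\sum_{i=1}^ng(a_i)^2+C\Big(\mathfrak R^2\log^3n+\frac{M^2\log(1/\delta)}n\Big).
\]
\end{lem}

\begin{lem}\label{lem:noise}
Under random noise, let $\ve=\tvy-\gamma\vy$. With probability at least $1-\delta$, both $|\ip{\ve}{\vy}|$ and $\sup_{f\in\cF_R}|\ip{\ve}{f}|$ are at most $C\,\sC(R)\sqrt{\log(1/\delta)/n}$.
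\end{lem}

\begin{proof}
Given the examples, the $\varepsilon_i$ are independent, centered and bounded by $2$. Symmetrization and contraction bound the expected supremum by $4\sC(R)/\sqrt n$. Flipping one label changes the supremum by at most $2\sC(R)/n$, so McDiarmid's inequality applies. The bound on $\ip{\ve}{\vy}$ is Hoeffding's inequality.
\end{proof}

\begin{lem}\label{lem:vote}
Under Assumption~\ref{asm:mix}, with probability at least $1-\delta$ over the examples, all $f\in\cF_R$, $\vtau\in\R^n$ and $\eta\in(0,1]$ satisfy
\[
\Pr\big[n_s=0\ \text{ or }\ |f(\vz)-\ip{\vtau}{\vg_s}|\ge\eta\big]\le\frac C{\eta^2}\left(\frac{\nn{f-\vtau}^2}\rho+\Big(\frac1\rho+k\Big)\frac{\sC(R)^2\log^3(nk/\delta)}n\right).
\]
\end{lem}

\begin{proof}
Write $\sC=\sC(R)$. Define
\[
V(f)=\E\,\Var(f\mid\vx),\qquad\hat V(f)=\frac1n\sum_i\Var(f\mid\vx_i),\qquad m_j(f)=\E[f(\vz)\mid s=j].
\]
We use three events, each of probability at least $1-\delta/3$.

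\emph{Variance across views.} For the analysis only, draw two independent views $\vz_i,\vz_i'$ of each $\vx_i$. Let $U(f)=\frac1n\sum_i(f(\vz_i)-f(\vz_i'))^2$. Apply Lemma~\ref{lem:sst} to the functions $f(\vz)-f(\vz')$, for which $M\le2\sC$ and $\mathfrak R\le2\sC/\sqrt n$. With probability at least $1-\delta/6$, every $f\in\cF_R$ satisfies
\begin{equation}\label{eq:ghost}
V(f)\le U(f)+\Delta,\qquad\text{where }\Delta=C\,\sC^2\log^3(n/\delta)/n .
\end{equation}
Suppose that the examples are such that some $f$ has $V(f)>4\hat V(f)+\Delta$. Given the examples, $U(f)$ has mean $2\hat V(f)$. By Markov's inequality, \eqref{eq:ghost} then fails with conditional probability at least $1/2$. So with probability at least $1-\delta/3$, we have $V(f)\le4\hat V(f)+\Delta$ for all $f\in\cF_R$.

\emph{Cluster means.} Given $s_1,\dots,s_n$, the inputs in each cluster are i.i.d. The standard Rademacher bound and a union bound give
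\[
n_j\big(\ip f{\vg_j}-m_j(f)\big)^2\le C\,\sC^2\log(k/\delta)\qquad\text{for all $j$ and all $f\in\cF_R$.}
\]

\emph{Cluster sizes.} The Chernoff bound gives $\pi_j\le2n_j/n+8\log(3k/\delta)/n$ for all $j$.

Now fix $f$, $\vtau$ and $\eta$. Call cluster $j$ good if $n_j>0$ and $|m_j(f)-\ip{\vtau}{\vg_j}|\le\eta/2$. In a good cluster, the event in the lemma forces $|f(\vz)-m_s(f)|\ge\eta/2$. By Chebyshev's inequality and Assumption~\ref{asm:mix}, this has probability at most $4V(f)/(\rho\eta^2)$. Since $\tau_i$ does not depend on the view, $\hat V(f)\le\nn{f-\vtau}^2$. Hence $V(f)\le4\nn{f-\vtau}^2+\Delta$.

It remains to bound the total probability of the other clusters. Each of them satisfies
\[
\frac{n_j}n\cdot\frac{\eta^2}4\le\frac{2n_j}n\ip{f-\vtau}{\vg_j}^2+\frac{C\,\sC^2\log(k/\delta)}n .
\]
By Jensen's inequality, $\sum_j\frac{n_j}n\ip{f-\vtau}{\vg_j}^2\le\nn{f-\vtau}^2$. Summing over these clusters and using the bound on $\pi_j$ completes the proof.
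\end{proof}

\subsection{Proof of Theorem~\ref{thm:plain}}

\emph{Convergence.} Without augmentation $\bar r_t=r_t$, so \eqref{eq:flow} gives $\dot L_t\le-2\mu L_t$. The flow stops if $r_t=0$. Otherwise,
\[
-\frac d{dt}\nn{r_t}=\frac{\norm{\dot\vth_t}^2+\mu\nn{r_t}^2}{\nn{r_t}}\ge2\sqrt\mu\,\norm{\dot\vth_t}.
\]
The total length is thus at most $\frac1{2\sqrt\mu}=R$, and the flow converges.

Take $\vy^\circ=\gamma\vy$. By Lemma~\ref{lem:noise}, with probability at least $1-\delta/2$, Lemma~\ref{lem:dyn} applies for all $T$ with $\xi=C\,\sC(R)\sqrt{\log(1/\delta)/n}$. On the sample, $f_\infty=\vtau_\infty=\vtau'_\infty$. We bound $\nn{f_\infty-\vy^\circ}$ in two ways.

\emph{First bound.} By Lemma~\ref{lem:dyn}(b),
\[
\nn{f_\infty-\vy^\circ}^2=\nn{\vtau'_\infty}^2-\nn{\vy^\circ}^2-2\ip{\vtau_\infty-\tvy+\ve}{\vy^\circ}\le4\xi+2\gamma\,|\ip{\vtau_\infty-\tvy}{\vy}| .
\]
We have $-\dot L_t=\ip{r_t}{(K_t+\mu I)r_t}$ and $\ip{\vy}{(K_t+\mu I)^{-1}\vy}=\vy^\top(\bm H_t+\lambda^2\bm I)^{-1}\vy$. Since $L_t\le\frac12e^{-2\mu t}$,
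\[
\int_0^\infty e^{\mu t}(-\dot L_t)\,dt=L_0+\mu\int_0^\infty e^{\mu t}L_t\,dt\le1 .
\]
Cauchy--Schwarz now gives $|\ip{\vtau_\infty-\tvy}{\vy}|\le\mu\int_0^\infty|\ip{r_t}{\vy}|\,dt\le\sqrt\mu\,\bar B$. Therefore
\begin{equation}\label{eq:in1}
\nn{f_\infty-\vy^\circ}^2\le4\xi+2\gamma\lambda\bar B/\sqrt n .
\end{equation}

\emph{Second bound.} Fix $t$, and let $u\ge t$. By Lemma~\ref{lem:dyn}(a),
\[
\big|\nn{r_u}^2-\nn{r'_u}^2-e^{-2\mu u}\nn{\ve}^2\big|\le4\xi e^{-\mu u},
\]
and the same holds at time $t$. Substitute both into $\nn{r_u}^2\le e^{-2\mu(u-t)}\nn{r_t}^2$. The terms containing $\nn{\ve}^2$ cancel, which leaves
\[
\nn{r'_u}^2\le e^{-2\mu(u-t)}\nn{r'_t}^2+8\xi e^{-\mu(u-t)} .
\]
Since $\dot\vtau'_u=\mu r'_u$, we obtain $\nn{\vtau'_\infty-\vtau'_t}\le\nn{r'_t}+6\sqrt\xi$. At all times $\nn{r'}\le\nn{r}+\nn{\ve}\le3$. Hence $\nn{\vtau'_t-\vy^\circ}\le3\mu t$ and $\nn{r'_t}\le\nn{f_t-\vy^\circ}+3\mu t$. It follows that
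\begin{equation}\label{eq:in2}
\nn{f_\infty-\vy^\circ}^2\le2\big(\nn{f_t-\vy^\circ}+6\mu t\big)^2+72\xi .
\end{equation}

\emph{Population error.} The loss $\min\{1,(yf(\vx)-\gamma)^2\}$ takes values in $[0,1]$, is $2$-Lipschitz, and is at least $\gamma^2$ on every error. With probability at least $1-\delta/2$, the standard Rademacher bound over $\cF_R$ gives
\[
\gamma^2\err(f_\infty)\le\nn{f_\infty-\vy^\circ}^2+C\,\sC(R)\sqrt{\log(1/\delta)/n}.
\]
Substituting \eqref{eq:in1} and \eqref{eq:in2} proves \eqref{eq:plain1} and \eqref{eq:plain2}. \qed

\subsection{Proof of Theorem~\ref{thm:adv}}\label{app:adv}

Work on the event of Lemma~\ref{lem:vote} with $R=R_T$. This event does not involve the labels. For any $\tvy$, Theorem~\ref{thm:dyn} gives $f_T\in\cF_{R_T}$ and $\nn{f_T-\vtau_T}^2\le\frac1{2\mu T}$. If $\mu\Gamma_1\le\gamma^2/4$, it also gives
\begin{equation}\label{eq:drift}
|\ip{\vtau_T-\tvy}{\vg_j}|\le\gamma/2\qquad\text{for all }j.
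\end{equation}
Apply Lemma~\ref{lem:vote} to $f_T$ and $\vtau_T$ with $\eta=\gamma/2$. Except with probability $C\cE/\gamma^2$, a fresh example has $n_s>0$ and $|f_T(\vz)-\ip{\tvy}{\vg_s}|<\gamma$. This proves \eqref{eq:vote}. Under adversarial noise, $y(j)\ip{\tvy}{\vg_j}\ge\gamma$ whenever $n_j>0$, so such an example is classified correctly. \qed

\subsection{Proof of Theorem~\ref{thm:rand}}

Let $\vy^\circ=\gamma\vy$ and $\ve=\tvy-\vy^\circ$. Use the lower bound on $n$ together with Lemma~\ref{lem:noise} and the Chernoff and Hoeffding inequalities. With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:vote} holds for $R=R_T$, and moreover
\[
n_j\ge\frac{n\pi_j}2,\qquad|\ip{\ve}{\vg_j}|\le\frac\gamma4,\qquad|\ip{\ve}{\vy}|\le\frac\gamma{52},\qquad\sup_{f\in\cF_{R_T}}|\ip{\ve}f|\le\frac\gamma{52}
\]
for all $j$.

Let $T'\le T$ be the last time at which the path length is at most $\gamma R_T$. For $t\le T'$, the parameter $(\vv_t/\gamma,\vw_t)$ is within $R_T$ of $\vth_0$, so $f_t/\gamma\in\cF_{R_T}$. Lemma~\ref{lem:dyn} therefore applies on $[0,T']$ with $\xi=\gamma^2/52$ and $Q=\frac32\gamma^2$. By part (c), the length at time $T'$ is at most $\sqrt{3/4}\,\gamma R_T$. Continuity forces $T'=T$.

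Part (d) with $\kappa=\gamma$ gives $\ip{\vtau_T-\tvy}{\vg_j}^2\le\frac54\gamma^2\mu\Gamma_\gamma\le\gamma^2/4$. We also have
\[
\ip{\vtau'_T}{\vg_j}=\gamma y(j)+\ip{\vtau_T-\tvy}{\vg_j}+(1-e^{-\mu T})\ip{\ve}{\vg_j}.
\]
Hence $y(j)\ip{\vtau'_T/\gamma}{\vg_j}\ge1/4$ for all $j$. Part (c) gives $\nn{f_T/\gamma-\vtau'_T/\gamma}^2\le\frac1{\mu T}$. Lemma~\ref{lem:vote}, applied to $f_T/\gamma$ and $\vtau'_T/\gamma$ with $\eta=1/4$, yields $\err(f_T)\le C\cE$. \qed

\subsection{Proof of Corollary~\ref{cor:lin}}

Since $\norm{\vphi}\le1$, we have $\norm{\vu_j}\ge1$, and so $1/\pi_j\le B/2$. The claims are trivial unless $n\ge4B\log(2k/\delta)$. In that case, with probability at least $1-\delta/2$, we have $n_j\ge n\pi_j/2$ for all $j$. Then $\vg_j=J_t(n\vu_j/n_j)$ at all times, and $\norm{n\vu_j/n_j}\le B$. By \eqref{eq:align}, $\Gamma_\kappa\le B^2\log(1+2n)$ for every $\kappa$.

The two choices of $\mu$ thus meet the conditions of Theorems~\ref{thm:adv} and~\ref{thm:rand}. They give $R_T=2B\log(1+2n)/\gamma$ and $R_T=\sqrt5B\log(1+2n)$, respectively. Substituting $\sC(R)\le1+R$ and $\mu T=n$ proves both parts. \qed

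\subsection{Proof of Theorem~\ref{thm:gain}}

The proof in Appendix~\ref{app:adv} uses $\Gamma_1$ only to obtain \eqref{eq:drift}. We establish \eqref{eq:drift} directly, for all labels at once.

\emph{Initialization.} Fix a representable sample and functions $c_j$. Let $\delta'=\delta/(6k)$. For a given $j$, define
\[
a_l=c_j(\vw_l(0)),\qquad A_1=\frac1m\sum_l|a_l|,\qquad A_2^2=\frac1m\sum_la_l^2,\qquad\psi_{l,t}=\psi(\vw_l(t),\cdot).
\]
By the Markov and Chebyshev inequalities, each of the following fails with probability at most $\delta'$:
\[
A_2\le\frac{B_2}{\sqrt{\delta'}},\qquad A_1\le B_1+\frac{B_2}{\sqrt{m\delta'}},\qquad\Big\|\frac1m\sum_la_l\psi_{l,0}-\int c_j\psi\,d\nu\Big\|_n\le\frac{B_2}{\sqrt{m\delta'}} .
\]
With probability at least $1-\delta/2$, they hold for all $j$. Our choice of $m$ then gives $A_1\le2B_1$.

\emph{Movement of the blocks.} By Theorem~\ref{thm:dyn}(ii) and Cauchy--Schwarz, $|\frac1m\sum_la_l(\psi_{l,t}-\psi_{l,0})|\le GA_2R_T/\sqrt m$ pointwise. So for all $t\le T$,
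\begin{equation}\label{eq:approx}
\Big\|\vg_j-\frac1m\sum_la_l\psi_{l,t}\Big\|_n\le\sqrt\beta+\frac{(1+GR_T)B_2}{\sqrt{m\delta'}}\le2\sqrt\beta .
\end{equation}

\emph{Growth of the gains.} The flow gives $\dot v_l=-\alpha_l\ip{r_t}{\psi_{l,t}}$ and $\dot\alpha_l=-v_l\ip{r_t}{\psi_{l,t}}$. Let $\Psi_l=\int_0^T\ip{r_t}{\psi_{l,t}}\,dt$. Solving for $\alpha_l\pm v_l$ shows that $v_l(T)=-m^{-1/2}\sinh\Psi_l$. Theorem~\ref{thm:dyn}(i) then gives $\frac1m\sum_l\sinh^2\Psi_l\le1/\mu$. If $A_1>0$, Jensen's inequality and Cauchy--Schwarz yield
\[
\sinh\Big(\frac1{mA_1}\sum_l|a_l\Psi_l|\Big)\le\frac1{mA_1}\sum_l|a_l|\sinh|\Psi_l|\le\frac{A_2}{A_1\sqrt\mu}.
\]
Use $\sinh^{-1}x\le\log(1+2x)$ and the fact that $A\mapsto A\log(1+x/A)$ is increasing:
\begin{equation}\label{eq:gains}
\frac1m\sum_l|a_l\Psi_l|\le2B_1\log\Big(1+\frac{B_2}{B_1\sqrt{\mu\delta'}}\Big)\le2B_1\log\big(e^\ell\sqrt\ell\big)\le4B_1\ell .
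\end{equation}
This bound is trivial if $A_1=0$.

\emph{Conclusion.} Theorem~\ref{thm:dyn}(i) implies $\int_0^T\nn{r_t}\,dt\le\sqrt{T/(2\mu)}$. With \eqref{eq:approx} and \eqref{eq:gains}, we get
\[
|\ip{\vtau_T-\tvy}{\vg_j}|=\mu\Big|\int_0^T\ip{r_t}{\vg_j}\,dt\Big|\le4\mu B_1\ell+\sqrt{2\beta\mu T}=\frac\gamma2 .
\]
This is \eqref{eq:drift}. Applying Lemma~\ref{lem:vote} with failure probability $\delta/2$, we obtain $\err(f_T)\le C\cE/\gamma^2$ as in Appendix~\ref{app:adv}.

Within distance $R$ of the initialization, $\sum_l|v_l\alpha_l|\le R(1+R)$. Hence $\sC(R)\le1+R(1+R)\sC_\psi$. Finally, $R_T^2\le16B_1\ell\log(1+n)/\gamma$ and $\frac1{\mu T}=32\beta/\gamma^2$. Substituting these into $\cE$ proves the theorem. \qed

\section{Missing Proof in Section~\ref{sec:lower}}\label{app:lower}

\emph{Construction.} The views are orthonormal vectors $\bm e_+,\bm e_-,\bm e_1,\dots,\bm e_D$, and $\vphi(\vz)=\vz$. We call $\bm e_+$ and $\bm e_-$ the prototypes of the two classes, and the classes are the clusters. A problem is specified by $\chi\in\{\pm1\}^D$ and $q\in(0,\frac18]$.
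\begin{itemize}
\item With probability $1-q$, an example is \emph{easy}. Its class is uniform, and its only view is the prototype of that class.
\item With probability $q$, an example is \emph{hard}. It has a uniform index $l\in[D]$ and class $\chi_l$. Its view is $\bm e_l$ or the prototype of its class, each with probability $\frac12$.
\end{itemize}

For any $f$, let $d_l$ be the difference between $f(\bm e_l)$ and the value of $f$ at the prototype of class $\chi_l$. Then $\E\,\Var(f\mid\vx)=\frac q{4D}\sum_ld_l^2$. Centering at the prototypes gives $\E\,\Var(f\mid s)\le\frac q{2D}\sum_ld_l^2$. So Assumption~\ref{asm:mix} holds with $\rho=\frac12$. Each class has probability at least $\frac7{16}$, and its indicator is linear with norm at most $\sqrt{D+1}$. Thus $B=5\sqrt{D+1}$ is admissible.

\emph{From information to error.} Draw $\chi$ uniformly, and fix the internal randomness of the learner. Let $\hat\chi_l$ be the sign that the selected classifier gives to $\bm e_l$, with ties broken arbitrarily. Put $P_l=\Pr[\hat\chi_l\ne\chi_l]$. The $\chi_l$ are independent, so the Fano and Pinsker inequalities give
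\[
\sum_l2\big(\tfrac12-P_l\big)^2\le\sum_lI(\chi_l;\hat\chi_l)\le I(\chi;\hat\chi).
\]
If $I(\chi;\hat\chi)\le D/10$, then $\frac1D\sum_lP_l\ge\frac12-\frac1{\sqrt{20}}\ge\frac14$. The view $\bm e_l$ has probability $\frac q{2D}$, so the expected error is then at least $q/8$.

\emph{What a pooled learner knows.} Let $W$ be the list of pairs (index, observed label) of the hard examples. The pooled distribution is determined by $W$ and by the masses of the four pairs $(\bm e_\pm,\pm1)$. Each of these masses is a multiple of $\frac1{2n}$ in $[0,1]$. The choice of the best classifier has entropy at most $\log n$. Therefore
\[
I(\chi;\hat\chi)\le I(\chi;W)+5\log(2n+1)\le I(\chi;W)+D/20 .
\]

\emph{Part (i).} Take $q=\frac18$, and give the hard examples independent uniform labels. Then $I(\chi;W)=0$, so the expected error is at least $\frac1{64}$. This corruption is admissible with $p=\frac14$ if each class has at least three times as many easy examples as there are hard examples in total. The expected counts are $\frac{7n}{16}$ and $\frac n8$, so this fails with probability at most $Ce^{-cn}$. On that event the adversary leaves the labels clean, which changes the expected error by at most $Ce^{-cn}$.

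\emph{Part (ii).} Compare the law of $W$ given $\chi$ with the law in which its labels are uniform. This gives
\[
I(\chi;W)\le nq\cdot\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1+\gamma}2)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le nq\gamma^2 .
\]
Take $q=\min\{\frac18,\frac D{20\gamma^2n}\}$. Then $I(\chi;\hat\chi)\le D/10$, and the expected error is at least $q/8$.

\emph{Part (iii).} Given $W$, the rest of the clean sample is independent of $\chi$. So the full sample carries at most $nq\log2$ information about $\chi$. Taking $q=\min\{\frac18,\frac D{20n}\}$ completes the proof. \qed

\end{document}
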